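\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Displacement convexity and error estimates for particle MFGs]{Displacement convexity and sharp error estimates for the particle approximation of one-dimensional Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

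\begin{abstract}
We consider the particle method of Di Francesco, Duisembay, Gomes, and Ribeiro for the one-dimensional first-order planning problem with a local coupling. These authors proved that the method is displacement convex when no potential acts. We strengthen their theorem in two directions. First, we prove a convexity inequality that allows potentials of any size and measures the gain due to congestion. Next, for the quadratic Hamiltonian on the torus, we show that displacement convexity also holds between systems with different numbers of particles. This gives error estimates of optimal order with no regularity assumption on the solution. Finally, we bound the discrete density independently of the data and of the number of particles, and we show that the bound is optimal, up to constants, for each coupling.
\end{abstract}

\maketitle

\section{Introduction}

Mean-field games (MFGs) describe equilibria in large populations of competing agents \cite{LL,HMC}. In the planning problem, the population must move between two given distributions. Here, we examine the convexity properties of a particle discretization of this problem and use them to estimate its error.

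Let $T>0$, and let $\Omega$ be either $\R$ or $\T=\R/\Z$.

\begin{prob}\label{prob:mfg}
Given a convex Hamiltonian $H$, a potential $V$, a coupling $g$, and probability densities $m_0,m_T$, find $u$ and $m\ge0$ on $\Omega\times[0,T]$ such that
\[
\begin{cases}
-u_t+H(u_x)+V(x,t)=g(m),\\
m_t-(mH'(u_x))_x=0,
\end{cases}
\qquad m(\cdot,0)=m_0,\quad m(\cdot,T)=m_T.
\]
\end{prob}

Let $L(v)=\sup_p[-pv-H(p)]$. The following two assumptions hold throughout.
\begin{itemize}
\item[(A1)] $g\in C^1((0,\infty))$ is non-decreasing, and $rg'(r)$ is integrable near $0$.
\item[(A2)] $L\in C^2(\R)$, $L''>0$, and $\lambda\le 1/L''\le\Lambda$ for some $0\le\lambda\le\Lambda<\infty$. The functions $V$, $V_x$, and $V_{xx}$ are continuous.
\end{itemize}
We define the pressure, $B$, and, up to a constant, the energy, $E$, by
\[
B(r)=\int_0^r sg'(s)\,ds,\qquad E'(\xi)=-B(1/\xi),\qquad E(0)=E(0+).
\]
Thus, $E$ is convex and non-increasing. In the notation of \cite{DDGR}, $E(\xi)=G(1/\xi)$.

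The method of Di Francesco, Duisembay, Gomes, and Ribeiro \cite{DDGR} uses $N\ge2$ ordered particles, $x_1\le\dots\le x_N$, of mass $\delta=1/N$. If $\Omega=\T$, we lift them to an ordered sequence in $\R$ with $x_{i+N}=x_i+1$ and set $\cI=\{1,\dots,N\}$. If $\Omega=\R$, we set $\cI=\{2,\dots,N\}$. For $i\in\cI$, let
\[
\xi_i=N(x_i-x_{i-1}),\qquad R_i=\frac1{\xi_i},\qquad\text{and let}\qquad m^N=\sum_{i\in\cI}R_i\mathbf 1_{[x_{i-1},x_i)}.
\]
If $\Omega=\R$, we put $R_1=0$. In both cases, $R_i$ is extended $N$-periodically in $i$.

\begin{prob}\label{prob:N}
Given strictly ordered $\xbf^0$ and $\xbf^T$, find ordered, absolutely continuous trajectories $\xbf=(x_1,\dots,x_N)$ from $\xbf^0$ to $\xbf^T$ that minimize
\[
\J_N(\xbf)=\delta\int_0^T\Big[\sum_{i=1}^N\big(L(\dot x_i)-V(x_i,t)\big)+\sum_{i\in\cI}E(\xi_i)\Big]dt.
\]
\end{prob}

The direct method gives a solution if, for example, $V$ is bounded. When $\lambda=0$, we consider only Lipschitz solutions; those in \cite{DDGR} are $C^1$. The main theorem of \cite{DDGR} states that, if $V_x=0$ and $U$ is convex (with $U(0)=0$ when $\Omega=\R$), then
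\begin{equation}\label{eq:old}
t\mapsto\sum_{i\in\cI}U(R_i(t))\,(x_i(t)-x_{i-1}(t))\quad\text{is convex.}
\end{equation}
The convergence of the method and its error analysis were left open there.

Displacement convexity is due to McCann \cite{McC}. For Problem \ref{prob:mfg} with $V=0$, it was established in \cite{GS}, and $L^p$ bounds for small potentials were deduced in \cite{BFG}. Interior $L^\infty$ bounds with a potential were obtained in any dimension in \cite{LS,Po}, under lower bounds on $g'$. The one-dimensional regularity theory was developed in \cite{MM,CMP,Mu}; the last two works identify the decay rate of the density for power couplings. These results do not address Problem \ref{prob:N}. Convergence results for other Lagrangian schemes appear in \cite{Sa}, where the congestion cost is regularized, in \cite{DPR}, for transport with nonlinear mobility, and in \cite{MO}, for displacement monotone games whose couplings are defined on empirical measures. We know of no earlier error estimate for Problem \ref{prob:N}.

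For our first result, we replace the condition $V_x=0$ by the following one.
\begin{itemize}
\item[(A3)] There are $K,b\ge0$ such that $f(t,x,v)=-V_x(x,t)/L''(v)$ satisfies
\[
f(t,y,w)-f(t,x,v)\le K(y-x)+b|w-v|\qquad\text{whenever }x\le y.
\]
\end{itemize}
If $V_x=0$, we take $K=b=0$. If $L(v)=v^2/2$ and $V_{xx}\ge-K$, we take $b=0$. More generally, (A3) holds if $1/L''$ is Lipschitz, $V_x$ is bounded, and $V_{xx}$ is bounded below. No smallness or concavity of $V$ is required.

Let $\rho_1(t)\ge\dots\ge\rho_N(t)$ be the numbers $R_1(t),\dots,R_N(t)$ in decreasing order. Fix $\theta\in(0,1)$; if $b=0$, we also allow $\theta=1$. Define
\[
Y_k(t)=\delta\sum_{j=1}^k\rho_j(t)^{-\theta},\qquad B_\theta(r)=\theta\int_0^rs^{2-\theta}g'(s)\,ds,\qquad \kappa^2=\theta K+\frac{\theta b^2}{4(1-\theta)},
\]
where the last term is omitted if $b=0$. For $\theta=1$, $Y_k$ is the smallest length of a set that carries mass $k/N$.

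\begin{thm}\label{thm:one}
Assume (A3), and let $\xbf$ solve Problem \ref{prob:N}. Then, for $1\le k\le N-1$,
\begin{equation}\label{eq:main}
\ddot Y_k+2\lambda N\big(B_\theta(\rho_k)-B_\theta(\rho_{k+1})\big)\le\kappa^2Y_k
\end{equation}
in the sense of distributions on $(0,T)$. If $\Omega=\T$, we also have $\ddot Y_N\le\kappa^2Y_N$.
\end{thm}

The second term in \eqref{eq:main} is non-negative. Dropping it, we recover \eqref{eq:old} when $V_x=0$, and we get $L^p$ bounds that are uniform in $N$ for all potentials that satisfy (A3); see Corollary \ref{cor:Lp}.

Property \eqref{eq:old} compares each particle with its neighbor in the same system. Our second result compares two systems that may have different sizes. Let $\Omega=\T$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. We set
\[
\phi_i(z)=(1-|Nz-i|)_+,\qquad I_N\xbf=\sum_{i\in\Z}x_i\phi_i,\qquad \sigma(\xbf)^2=\frac1{6N}\sum_{i=1}^N(x_i-x_{i-1})^2.
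\]
The function $I_N\xbf$ is the inverse of a cumulative distribution function (CDF) of $m^N$, and $6N^2\sigma^2$ is the functional in \eqref{eq:old} with $U(r)=1/r$.

\begin{thm}\label{thm:two}
Let $\Omega=\T$, $L(v)=v^2/2$, and $V_{xx}\le\omega^2$ with $\omega\ge0$. Let $\xbf$ and $\ybf$ solve Problem \ref{prob:N} with $N$ and $M$ particles, respectively, and with arbitrary data. Then,
\[
D=\big(\|I_N\xbf-I_M\ybf\|^2+\sigma(\xbf)^2+\sigma(\ybf)^2\big)^{1/2}
\]
satisfies $\ddot D+\omega^2D\ge0$. In particular, $D$ is convex in time if $V_x=0$.
\end{thm}

This inequality contains no consistency error, so we can send $M\to\infty$. The limit is the Lagrangian form of Problem \ref{prob:mfg} introduced in \cite[Section 2]{DDGR}. Let $\cX$ be the set of non-decreasing maps $X:\R\to\R$ with $X(z+1)=X(z)+1$, and let $X_z$ denote the a.e.\ derivative.

\begin{prob}\label{prob:X}
Given $X_0,X_T\in\cX$, minimize
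\[
\J(X)=\int_0^T\!\!\int_0^1\big(L(X_t)+E(X_z)-V(X,t)\big)\,dz\,dt
\]
among the curves in $\cX$ of class $H^1(0,T;L^2(0,1))$ that join $X_0$ to $X_T$.
\end{prob}

The distribution of the agents, $m(t)$, is the image in $\T$ of the Lebesgue measure on $(0,1)$ under $X(t)$. It may have vacuum regions and singular parts. We always suppose that $\J$ is finite for some admissible curve. We write $W_2$ for the quadratic Wasserstein distance on $\T$ and $\mu^N$ for the empirical measure of $\xbf$.

\begin{thm}\label{thm:error}
In the setting of Theorem \ref{thm:two}, suppose that $\omega T<\pi$. Then, Problem \ref{prob:X} has a unique solution, $X$. If $\xbf$ solves Problem \ref{prob:N} and $e_N=(\|X-I_N\xbf\|^2+\sigma(\xbf)^2)^{1/2}$, then
\begin{equation}\label{eq:error}
W_2(\mu^N(t),m(t))\le e_N(t)\le\frac{\sin\omega(T-t)}{\sin\omega T}\,e_N(0)+\frac{\sin\omega t}{\sin\omega T}\,e_N(T).
\end{equation}
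For $\omega=0$, the coefficients are $1-t/T$ and $t/T$. If $m(0)$ has a density $m_0$ and $x_i^0=X_0(i/N)$, then
\begin{equation}\label{eq:rates}
e_N(0)\le\min\Big\{N^{-1/2},\ N^{-1}\|1/m_0\|_{L^1(\T)}^{1/2}\Big\},
\end{equation}
and likewise at time $T$.
\end{thm}

Thus, without a potential, the error never exceeds the error in the data, whatever $g$ and $T$ are. Neither exponent in \eqref{eq:rates} can be improved by any method that uses $N$ equal point masses; see Remark \ref{rem:sharp}.

Our last result uses the second term in \eqref{eq:main}. Consider the non-decreasing function
\[
\cQ(R)=\int_0^R\sqrt{g(R)-g(r)}\,dr,
\]
which is finite because $g(R)-g(r)\le B(R)/r$. Let $c_\R=0$ and $c_\T=\cQ(2)$.

\begin{thm}\label{thm:unif}
Assume (A3) and $\lambda>0$.
\begin{itemize}
\item[(a)] There is an absolute constant, $C$, such that every solution of Problem \ref{prob:N} satisfies
\[
\cQ\Big(\frac{\|m^N(t)\|_{L^\infty}}{25}\Big)\le\frac{C}{\sqrt\lambda}\Big(\frac1t+\frac1{T-t}+\sqrt K+b\Big)+c_\Omega,\qquad 0<t<T.
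\]
\item[(b)] Let $V=0$, and let $R\ge1$ satisfy $\cQ(R)\le 1/(40\sqrt\Lambda\,T)$. For $N$ large, the solution with $x_i^0=x_i^T=i/(NR)$, $1\le i\le N$, satisfies $\|m^N(t)\|_{L^\infty}\ge R/6$ for all $t\in[0,T]$.
\end{itemize}
\end{thm}

Part (b) shows that the function $\cQ$ in part (a) is the right one for each coupling. For $g(r)=r^\alpha$ with $\alpha>0$, part (a) gives the rate $t^{-2/(2+\alpha)}$ of the self-similar solutions in \cite{CMP,Mu}, now uniformly in $N$.

Several of our tools are classical. Differential inequalities for partial sums of a rearrangement go back to Talenti \cite{Ta} and, for symmetrization in some of the variables, to \cite{ADLT}. The integral $\cQ$ plays the role of the one in V\'azquez's strong maximum principle \cite{Va}. The proof of Theorem \ref{thm:two} combines the doubling of variables \cite{Kr} with the addition of two subgradient inequalities, as in the contraction estimates for gradient flows \cite{AGS}. The summation by parts in the proof of Theorem \ref{thm:one} is taken from \cite{DDGR}.

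In Section \ref{sec:opt}, we justify the optimality conditions. Theorems \ref{thm:one} and \ref{thm:two} are proved in Section \ref{sec:disp}, Theorem \ref{thm:error} in Section \ref{sec:error}, and Theorem \ref{thm:unif} in Section \ref{sec:unif}.

\section{Optimality conditions}\label{sec:opt}

Because $E(0)$ may be finite, the finiteness of the cost does not exclude collisions. We rule them out first. From now on, $B_i=B(R_i)$ and $a_i=1/L''(\dot x_i)$.

\begin{lem}\label{lem:EL}
Every solution of Problem \ref{prob:N} is strictly ordered on $[0,T]$, is of class $C^2$, and satisfies
\begin{equation}\label{eq:EL}
\ddot x_i=a_i\big(N(B_{i+1}-B_i)-V_x(x_i,t)\big),\qquad 1\le i\le N.
\end{equation}
\end{lem}

\begin{proof}
We may differentiate the kinetic term along smooth variations. Indeed, either $\xbf$ is Lipschitz, or $\lambda>0$, in which case $\dot\xbf\in L^2$ and $L'$ grows at most linearly.

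Suppose that $t_0\in(0,T)$ is the first collision time, and let $x_p(t_0)=\dots=x_q(t_0)$, $p<q$, be a maximal cluster. Near $t_0$, we have $\xi_q<\xi_{q+1}$, unless $\Omega=\R$ and $q=N$, in which case the second gap is absent. Let $\eta\ge0$ be smooth and supported near $t_0$. For small $\varepsilon>0$, replacing $x_q$ by $x_q+\varepsilon\eta$ preserves the order. It does not increase $\sum E(\xi_i)$, since $E$ is convex and non-increasing. The same holds if we replace $x_p$ by $x_p-\varepsilon\eta$. Hence, by minimality,
\[
\tfrac{d}{dt}L'(\dot x_q)\le-V_x(x_q,t),\qquad \tfrac{d}{dt}L'(\dot x_p)\ge-V_x(x_p,t)
\]
as distributions near $t_0$.

Let $d=x_q-x_p\ge0$ and $P=L'(\dot x_q)-L'(\dot x_p)$. Then, $\dot P\le Cd$ near $t_0$, so $P-C\int_{t_0}^td$ has a non-increasing representative. Moreover, $P$ has the sign of $\dot d$, and $|\dot d|\le\Lambda|P|$. Since $d\ge0=d(t_0)$, we must have $P(t_0+)\ge0$. Therefore, for a.e.\ $t<t_0$ close to $t_0$, we get $P(t)\ge-C\int_t^{t_0}d$ and, thus, $-\dot d(t)\le\Lambda C\int_t^{t_0}d$. Integrating, we find
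\[
\max_{[t,t_0]}d\le\Lambda C(t_0-t)^2\max_{[t,t_0]}d.
\]
Consequently, $d$ vanishes slightly before $t_0$, which contradicts the choice of $t_0$.

Thus, the order constraint is inactive, and $\frac{d}{dt}L'(\dot x_i)=N(B_{i+1}-B_i)-V_x(x_i,t)$. The right-hand side is continuous, which gives the regularity and \eqref{eq:EL}.
\end{proof}

\section{Displacement convexity}\label{sec:disp}

\subsection{One system with a potential}
We begin with the inequality for the rearranged densities.

\begin{proof}[Proof of Theorem \ref{thm:one}]
For $S\subset\cI$ with $k$ elements, let $F_S=\delta\sum_{i\in S}\xi_i^\theta$. Then, $Y_k=\min_SF_S$. Put $J_i=a_i(B_{i+1}-B_i)$. By \eqref{eq:EL} and (A3),
\[
\ddot\xi_i\le N^2(J_i-J_{i-1})+K\xi_i+b|\dot\xi_i|,\qquad i\in\cI.
\]
Accordingly,
\begin{align*}
\frac{d^2}{dt^2}\xi_i^\theta&\le\theta N^2R_i^{1-\theta}(J_i-J_{i-1})+\theta\xi_i^\theta\Big(K+b\frac{|\dot\xi_i|}{\xi_i}-(1-\theta)\frac{\dot\xi_i^2}{\xi_i^2}\Big)\\
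&\le\theta N^2R_i^{1-\theta}(J_i-J_{i-1})+\kappa^2\xi_i^\theta.
\end{align*}
Let $w_i=R_i^{1-\theta}$ for $i\in S$ and $w_i=0$ otherwise, with indices modulo $N$. Summing by parts, we obtain, on both domains,
\begin{equation}\label{eq:FS}
\ddot F_S+\theta N\sum_{i=1}^Na_i(w_{i+1}-w_i)(B_{i+1}-B_i)\le\kappa^2F_S.
\end{equation}

Now, fix $t$, and let $S$ index the $k$ largest densities at that time. Each term of the sum in \eqref{eq:FS} is then non-negative. If $k<N$, at least two of the $N$ cyclic pairs $(i,i+1)$ have exactly one index in $S$. For such a pair, one density is at least $\rho_k$ and the other is at most $\rho_{k+1}$. Hence,
\[
\theta a_i(w_{i+1}-w_i)(B_{i+1}-B_i)\ge\lambda\theta\rho_k^{1-\theta}\big(B(\rho_k)-B(\rho_{k+1})\big)\ge\lambda\big(B_\theta(\rho_k)-B_\theta(\rho_{k+1})\big).
\]

As a minimum of finitely many $C^2$ functions, $Y_k$ is semiconcave. Thus, the singular part of $\ddot Y_k$ is non-positive, and its absolutely continuous part is given a.e.\ by the second-order Taylor expansion of $Y_k$. If this expansion exists at $t$, then $\ddot Y_k(t)\le\ddot F_S(t)$, because $F_S-Y_k\ge0$ vanishes at $t$. This proves \eqref{eq:main}. For $k=N$ on $\T$, we drop the sum in \eqref{eq:FS}.
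\end{proof}

Let $s_\kappa(t)=\sinh(\kappa t)/\sinh(\kappa T)$, with $s_0(t)=t/T$.

\begin{cor}\label{cor:Lp}
In the setting of Theorem \ref{thm:one}, let $1<p\le\infty$, and let $p'$ be the conjugate exponent. Then,
\begin{equation}\label{eq:Lp}
\|m^N(t)\|_{L^p}^{-\theta p'}\ge s_\kappa(T-t)\,\|m^N(0)\|_{L^p}^{-\theta p'}+s_\kappa(t)\,\|m^N(T)\|_{L^p}^{-\theta p'}.
\end{equation}
Moreover, \eqref{eq:old} holds if $V_x=0$.
\end{cor}

\begin{proof}
For $j\le|\cI|$, let $\zeta_j=\rho_j(t)^{-\theta}$ and $\bar\zeta_j=s_\kappa(T-t)\rho_j(0)^{-\theta}+s_\kappa(t)\rho_j(T)^{-\theta}$. Since $\ddot Y_k\le\kappa^2Y_k$, the maximum principle gives $\sum_{j\le k}(\zeta_j-\bar\zeta_j)\ge0$ for every $k\le|\cI|$. The case $k=1$ is \eqref{eq:Lp} for $p=\infty$.

Let $\Phi$ be convex and non-increasing, with right derivative $\Phi'$. The numbers $-\Phi'(\zeta_j)$ are non-negative and non-increasing in $j$. By Abel summation,
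\begin{equation}\label{eq:maj}
\sum_j\big(\Phi(\bar\zeta_j)-\Phi(\zeta_j)\big)\ge\sum_j-\Phi'(\zeta_j)(\zeta_j-\bar\zeta_j)\ge0.
\end{equation}
Take $\Phi(\zeta)=\zeta^{-q}$ with $q=(p-1)/\theta$. The map $\zeta\mapsto(\delta\sum\zeta_j^{-q})^{-1/q}$ is concave and $1$-homogeneous, and its value at $(\zeta_j)$ is $\|m^N(t)\|_{L^p}^{-\theta p'}$. This gives \eqref{eq:Lp}.

If $V_x=0$, we choose $\theta=1$, $\kappa=0$, and the convex function $\Phi(\xi)=\xi U(1/\xi)$. It is non-increasing if $U(0)=0$. On $\T$, monotonicity is not needed in \eqref{eq:maj}, because $\sum\zeta_j=\sum\bar\zeta_j=N$. Using \eqref{eq:maj} and the convexity of $\Phi$ on each subinterval of $[0,T]$, we get \eqref{eq:old}.
\end{proof}

\begin{rem}
Let $\Omega=\R$, $g=0$, $L(v)=v^2/2$, and $V=-Kx^2/2$. The solution $x_i(t)=i\cosh(\sqrt K t)$ gives equality in \eqref{eq:main} and \eqref{eq:Lp} with $\theta=1$. For $K>0$, it violates \eqref{eq:old} near $t=0$ with $U(r)=r^2$. Hence, the right-hand side of \eqref{eq:main} is needed.
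\end{rem}

\subsection{Two systems of different sizes}
Here, $\Omega=\T$. For $X\in\cX$, we define
\[
\cE(X)=\int_0^1E(X_z)\,dz,\qquad (P_NX)_i=N\int_\R\phi_iX\,dz.
\]
Note that $\cE(I_N\xbf)=\delta\sum_{i=1}^NE(\xi_i)$. The next lemma shows that $P_N$, the adjoint of the interpolation, does not increase the energy.

\begin{lem}\label{lem:jensen}
For every $X\in\cX$, we have $\cE(I_NP_NX)\le\cE(X)$.
\end{lem}

\begin{proof}
Let $\chi_i(s)=N^2\int_s^{s+\delta}\phi_i$. Then, $\int_\R\chi_i=1$ and $\delta\sum_{i\in\Z}\chi_i=1$. Since $X$ is non-decreasing, the rescaled gaps of $P_NX$ satisfy
\[
\bar\xi_i=N^2\int_\R\phi_i(z)\big(X(z)-X(z-\delta)\big)dz\ge\int_\R\chi_iX_z.
\]
By the monotonicity of $E$ and Jensen's inequality, $E(\bar\xi_i)\le\int\chi_iE(X_z)$. We multiply by $\delta$, sum over $1\le i\le N$, and use the periodicity of $X_z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
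Let $\tilde\phi_j$ be the hat functions for $M$ particles. For an array $(c_{ij})_{i,j\in\Z}$, consider the average
\[
\langle c_{ij}\rangle=\int_0^1\sum_{i,j}\phi_i(z)\tilde\phi_j(z)\,c_{ij}\,dz.
\]
For fixed $z$, the weights $\phi_i(z)\tilde\phi_j(z)$ form a product probability, under which $x_i$ and $y_j$ have means $I_N\xbf(z)$ and $I_M\ybf(z)$. At $z=(l-1+s)\delta$, with $0\le s\le1$, the variance of $x_i$ is $s(1-s)(x_l-x_{l-1})^2$. The integral of this variance over $z\in(0,1)$ is $\sigma(\xbf)^2$. Therefore,
\[
D^2=\langle h_{ij}^2\rangle>0,\qquad\text{where } h_{ij}=x_i-y_j.
\]
Let $p_i=N(B_{i+1}-B_i)$, and let $\tilde p_j$ be the corresponding quantity for $\ybf$. From \eqref{eq:EL} and $V_{xx}\le\omega^2$, we get
\begin{equation}\label{eq:D2}
\frac12\frac{d^2}{dt^2}D^2\ge\langle\dot h_{ij}^2\rangle-\omega^2D^2+\langle p_ih_{ij}\rangle-\langle\tilde p_jh_{ij}\rangle.
\end{equation}

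Let $\bar\xbf=P_NI_M\ybf$, with rescaled gaps $\bar\xi_i$. We sum over $j$, use the periodicity, and then sum by parts. This yields
\[
\langle p_ih_{ij}\rangle=\sum_{i=1}^Np_i\int_\R\phi_i\,(x_i-I_M\ybf)\,dz=\delta\sum_{i=1}^Np_i(x_i-\bar x_i)=\delta\sum_{i=1}^NE'(\xi_i)(\xi_i-\bar\xi_i).
\]
By the convexity of $E$ and Lemma \ref{lem:jensen},
\[
\langle p_ih_{ij}\rangle\ge\cE(I_N\xbf)-\cE(I_N\bar\xbf)\ge\cE(I_N\xbf)-\cE(I_M\ybf).
\]
Exchanging the two systems gives
\begin{equation}\label{eq:sub}
-\langle\tilde p_jh_{ij}\rangle\ge\cE(I_M\ybf)-\cE(I_N\xbf).
\end{equation}
Hence, the last two terms in \eqref{eq:D2} have a non-negative sum. Finally, the left-hand side of \eqref{eq:D2} is $D\ddot D+\dot D^2$, and $\dot D^2\le\langle\dot h_{ij}^2\rangle$ by the Cauchy-Schwarz inequality. Thus, $D\ddot D\ge-\omega^2D^2$.
\end{proof}

\section{Discrete-to-continuum limit and error estimates}\label{sec:error}

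In this section, $\Omega=\T$. We first identify the limit for one convenient choice of the discrete data. This step needs neither a quadratic $L$ nor a condition on the size of $V$.

\begin{pro}\label{pro:limit}
Let $\lambda>0$, and set $(\widetilde P_NX)_i=(1-\delta)(P_NX)_i+i\delta^2$. Let $\ybf^N$ solve Problem \ref{prob:N} with data $\widetilde P_NX_0$ and $\widetilde P_NX_T$. Then, the sequence $I_N\ybf^N$ is relatively compact in $C([0,T];L^2(0,1))$, and its limit points solve Problem \ref{prob:X}.
\end{pro}

\begin{proof}
Let $X$ be admissible with $\J(X)<\infty$. The path $\widetilde P_NX$ is strictly ordered, and it is a convex combination of $P_NX$ and the uniform configuration at rest. By Jensen's inequality and Lemma \ref{lem:jensen}, its kinetic and congestion costs add up to at most
\[
(1-\delta)\int_0^T\!\!\int_0^1\big(L(X_t)+E(X_z)\big)\,dz\,dt+\delta T\big(L(0)+E(1)\big).
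\]
The potential terms of $\J_N(\widetilde P_NX)$ and $\J(X)$ differ by $O(\delta)$, because $V_x$ is bounded and $X$ is bounded, monotone, and increases by $1$ over a period. Hence, $\limsup\J_N(\ybf^N)\le\inf\J$. Similarly, the convexity of $L$ gives
\[
\J(I_N\ybf^N)\le\J_N(\ybf^N)+\delta\|V_x\|_{L^\infty}.
\]

Since $\cE\ge E(1)$ and $L$ grows quadratically, $I_N\ybf^N$ is bounded in $H^1(0,T;L^2)$. Subsets of $\cX$ that are bounded in $L^2(0,1)$ are relatively compact by Helly's theorem. Thus, the Arzel\`a-Ascoli theorem gives the compactness. Every limit point joins $X_0$ to $X_T$.

It remains to check that $\J$ is lower semicontinuous. The kinetic term is convex, and the potential term is continuous. For $\cE$, we use the following case of \cite[Theorem 2.34]{AFP}: if $E$ is convex and lower semicontinuous on $[0,\infty)$ and $E(\xi)/\xi\to0$ at infinity, then $\nu\mapsto\int_\T E(\nu^{ac})\,dz$ is weakly lower semicontinuous on probability measures, where $\nu^{ac}$ is the density of the absolutely continuous part. We apply this at each time to the distributional derivative in $z$, and we conclude by Fatou's lemma.
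\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
If $h\ne0$ is the difference of two admissible curves, then $\int_0^T(\|h_t\|^2-\omega^2\|h\|^2)\,dt>0$, by Poincar\'e's inequality and $\omega T<\pi$. Hence, $\J$ is strictly convex. By Proposition \ref{pro:limit}, it has a unique minimizer, $X$, and $I_M\ybf^M\to X$ in $C([0,T];L^2)$.

We apply Theorem \ref{thm:two} to $\xbf$ and $\ybf^M$. Because $\omega T<\pi$, the maximum principle gives
\[
D(t)\le\frac{\sin\omega(T-t)}{\sin\omega T}D(0)+\frac{\sin\omega t}{\sin\omega T}D(T).
\]
Since $\sigma(\ybf^M)^2\le1/(6M)$, we have $D\to e_N$ as $M\to\infty$. This proves the second inequality in \eqref{eq:error}. The variance computation in the proof of Theorem \ref{thm:two} shows that
\begin{equation}\label{eq:plan}
e_N^2=\int_0^1\sum_{i\in\Z}\phi_i(z)\,|X(z)-x_i|^2\,dz.
\end{equation}
The pairs $(X(z),x_i)$ with weights $\phi_i(z)\,dz$ project to a transport plan between $m$ and $\mu^N$. This proves the first inequality.

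Finally, if $x_i^0=X_0(i/N)$, then \eqref{eq:plan} gives $e_N(0)^2\le\delta\sum_i(x^0_i-x^0_{i-1})^2\le\delta$. Each interval $[x^0_{i-1},x^0_i]$ has mass $\delta$. Thus, $(x^0_i-x^0_{i-1})^2\le\delta\int_{x^0_{i-1}}^{x^0_i}dx/m_0$ by the Cauchy-Schwarz inequality, and \eqref{eq:rates} follows.
\end{proof}

\begin{rem}\label{rem:sharp}
Both rates are optimal. Let $\mu$ be any empirical measure of $N$ points. If $m$ is a bounded density, at least half of its mass lies at distance at least $1/(4N\|m\|_{L^\infty})$ from these points. Hence, $W_2(\mu,m)\ge c/N$. Next, let $m_0=2$ on $[0,\frac14]\cup[\frac12,\frac34]$, and let $N$ be odd. The open $\frac18$-neighborhood of one of these arcs contains at most $(N-1)/2$ points. Therefore, $W_2(\mu,m_0)^2\ge1/(128N)$.
\end{rem}

\begin{rem}
The $L^1$ distance between two CDFs over a period equals the $L^1$ distance between their inverses. Thus, \eqref{eq:error} also bounds the error in the CDF, which is the quantity examined numerically in \cite{DDGR}.
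\end{rem}

The terms that we discarded in the proof of Theorem \ref{thm:two} control the errors in the velocity and in the inverse density.

\begin{pro}
In Theorem \ref{thm:error}, let $V_x=0$, $0<r_-\le m_0,m_T\le r_+$, $x_i^0=X_0(i/N)$, and $x_i^T=X_T(i/N)$. Let $c=\min_{[r_-,r_+]}r^3g'(r)$. Then,
\[
\int_0^Tt(T-t)\Big(\|\partial_t(X-I_N\xbf)\|^2+\frac c2\|\partial_z(X-I_N\xbf)\|^2\Big)dt\le\frac{T}{r_-N^2}.
\]
\end{pro}

\begin{proof}
The initial and terminal densities of $\xbf$ and of $\ybf=\ybf^M$ lie in $[r_-,r_+]$. By \eqref{eq:old} with $U=\operatorname{dist}(\cdot,[r_-,r_+])$, this holds at all times. Since $E''\ge c$ on $[1/r_+,1/r_-]$, we may add $\frac c2\|\partial_z(I_M\ybf-I_MP_MI_N\xbf)\|^2$ to the right-hand side of \eqref{eq:sub}. Moreover, $\langle\dot h_{ij}^2\rangle\ge\|\partial_t(I_M\ybf-I_N\xbf)\|^2$. We multiply \eqref{eq:D2} by $t(T-t)$ and use
\[
\int_0^Tt(T-t)\,\frac12\frac{d^2}{dt^2}D^2\,dt\le\frac T2\big(D(0)^2+D(T)^2\big).
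\]
As $M\to\infty$, we have $I_M\ybf\to X$ and $I_MP_MI_N\xbf\to I_N\xbf$ in $L^2$. The claim follows from weak lower semicontinuity and \eqref{eq:rates}.
\end{proof}

\section{Uniform estimates}\label{sec:unif}

We return to a general $L$ and to both domains.

\subsection{Upper bound}
We use \eqref{eq:main} twice. Without its second term, it compares $Y_k$ at nearby times. With that term, it limits the drop of the pressure from $\rho_1$ to $\rho_k$.

\begin{proof}[Proof of Theorem \ref{thm:unif}(a)]
We take $\theta=1/2$, so that $\kappa\le\sqrt K+b$, and write $\mathcal B=B_{1/2}$. Fix $t_0\in(0,T)$, and let
\[
\tau=\min\{t_0,T-t_0,1/\kappa\},\qquad I=[t_0-\tau/2,t_0+\tau/2],\qquad R=\rho_1(t_0)/25.
\]
For $k<N$, we have $Y_k>0$ and $\ddot Y_k\le\kappa^2Y_k$ on $[t_0-\tau,t_0+\tau]$. We compare $Y_k$ with the hyperbolic sines that vanish at $t_0\pm\tau$. Since $\sinh(3\kappa\tau/2)/\sinh(\kappa\tau/2)=1+2\cosh\kappa\tau\le5$, we get
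\begin{equation}\label{eq:harnack}
Y_k(s)\le5Y_k(t),\qquad s,t\in I.
\end{equation}
If $\kappa=0$, we use affine functions instead. In particular, $\rho_1\ge R$ on $I$.

Let $Z_k=\delta\sum_{j\le k}Y_j$, with $Y_0=Z_0=0$. For $j\le k$, we have $Y_j^2-Y_{j-1}^2\le2\delta\rho_k^{-1/2}Y_j$. Summing over $j$ gives $Y_k^2\le2\rho_k^{-1/2}Z_k$. Set $q_k=Z_k(t_0)^{1/2}$ and $\Delta_k=q_k-q_{k-1}$, and note that $0<\Delta_k\le\delta Y_k(t_0)/q_k$. By \eqref{eq:harnack}, on $I$,
\[
\rho_k^{1/2}\le\frac{2Z_k}{Y_k^2}\le\frac{250\,q_k^2}{Y_k(t_0)^2}\le u_k^2,\qquad\text{where } u_k=\frac{16\,\delta}{\Delta_k},\quad 1\le k<N.
\]
We put $u_N=0$ if $\Omega=\R$ and $u_N=1$ if $\Omega=\T$. Then, $\rho_k\le u_k^4$ on $I$ for all $k\le N$.

Next, we sum \eqref{eq:main} over the indices smaller than $k$. The second term telescopes, and
\[
\ddot Z_{k-1}+2\lambda\big(\mathcal B(\rho_1)-\mathcal B(\rho_k)\big)\le\kappa^2Z_{k-1},\qquad1\le k\le N.
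\]
We test this inequality with $0\le\eta\in C_c^\infty(I)$ such that $\int\eta=1$ and $\int|\ddot\eta|\le C\tau^{-2}$. Using \eqref{eq:harnack} again, we obtain
\begin{equation}\label{eq:drop}
\mathcal B(R)-\mathcal B(u_k^4)\le\frac{C}{\lambda\tau^2}\,q_{k-1}^2,\qquad 1\le k\le N.
\end{equation}

We may assume that $R>u_N$. For $u_N<u<R^{1/4}$, let $n$ be the first index with $u_n\le u$. By \eqref{eq:drop},
\[
\sqrt{\mathcal B(R)-\mathcal B(u^4)}\le\frac{C}{\sqrt\lambda\,\tau}\,q_{n-1}\le\frac{C}{\sqrt\lambda\,\tau}\sum_{k=1}^{N-1}\Delta_k\mathbf 1_{\{u<u_k\}}.
\]
We integrate in $u$ and note that $\sum_{k<N}\Delta_ku_k\le16$. Then, we substitute $r=u^4$ and use $\mathcal B(R)-\mathcal B(r)\ge\frac12r^{3/2}(g(R)-g(r))$. The powers of $r$ cancel, and we get
\[
\int_{u_N}^R\sqrt{g(R)-g(r)}\,dr\le\frac{C}{\sqrt\lambda\,\tau}.
\]
This is the claim on $\R$. On $\T$, the claim is trivial if $R\le2$. If $R>2$, it follows from
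\[
\int_0^1\sqrt{g(R)-g(r)}\,dr\le\sqrt{g(R)-g(2)}+\cQ(2)\le\int_1^R\sqrt{g(R)-g(r)}\,dr+\cQ(2).\qedhere
\]
\end{proof}

\subsection{Optimality}
We construct barriers that halve an upper bound for the positions, at the price of excluding some particles. The function $\cQ$ controls the total number excluded.

\begin{proof}[Proof of Theorem \ref{thm:unif}(b)]
By \eqref{eq:Lp}, $R_i(t)\le R$ for all $i$ and $t$. We say that $(n,A)$ is \emph{valid} if $x_i(t)\le A$ for $1\le i\le n$ and $0\le t\le T$. Since $\ddot x_i\ge-\Lambda NB(R)$, the pair $(N,2^J/R)$ is valid for some integer $J\ge2$ with $J=O(\log N)$.

Suppose that $(n,A)$ is valid and $A\ge4/R$. Given $r\in(0,R]$, let
\[
\nu=\frac{A}{\Lambda T^2},\quad n_1=\Big\lfloor N\frac{B(R)-B(r)}{\nu}\Big\rfloor+1,\quad n_2=\lfloor NAr\rfloor+1,\quad n'=n-n_1-n_2.
\]
We claim that $(n',A/2)$ is valid if $n'\ge1$. By the continuity of $B$, there are $r_1,\dots,r_n\in[r,R]$ such that $r_j=R$ for $j\le n'$, $r_j=r$ for $j\ge n'+n_1$, and $B(r_j)-B(r_{j+1})\le\delta\nu$. Let
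\[
\beta_i(t)=\delta\sum_{j=1}^i\frac1{r_j}+A\,\frac{t(T-t)}{T^2}.
\]
Then, $x_i\le\beta_i$ at $t=0$ and $t=T$, and $x_n\le A\le\beta_n$. Hence, a positive maximum of $x_i(t)-\beta_i(t)$ over $1\le i\le n$ and $t\in[0,T]$ would occur with $i<n$ and $0<t<T$. At that point, $R_{i+1}\ge r_{i+1}$ and $R_i\le r_i$; for $i=1$, the second inequality holds because $r_1=R$. Thus, \eqref{eq:EL} gives $\ddot x_i\ge-\Lambda\nu=-A/T^2>\ddot\beta_i$, a contradiction. Therefore, $x_i\le\beta_i\le1/R+A/4\le A/2$ for $i\le n'$, as claimed.

It remains to choose $r$. Let $\gamma(s)=\sqrt\Lambda\,T\sqrt{g(R)-g(s)}$. Integrating by parts, we find
\[
\frac{B(R)-B(r)}{\nu}+Ar=\frac{r\gamma(r)^2}{A}+\int_r^R\frac{\gamma^2}{A}\,ds+Ar.
\]
As $r$ decreases to $\inf\{s\in(0,R]:\gamma(s)\le A\}$, the upper limit of this expression is at most
\[
\ell(A)=2\int_0^R\min\{A,\gamma^2/A\}\,ds.
\]
Hence, we can choose $r$ so that $n-n'\le N\ell(A)+3$. Summing two geometric series, we get
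\[
\sum_{j\in\Z}\ell(2^j/R)\le8\int_0^R\gamma\,ds=8\sqrt\Lambda\,T\cQ(R)\le\frac15.
\]
Thus, for large $N$, we can apply the claim with $A=2^j/R$ for $j=J,\dots,2$. We conclude that $(n,2/R)$ is valid for some $n\ge4N/5-O(\log N)$.

The reflected particles, $(N+1)/(NR)-x_{N+1-i}$, solve the same problem with the Lagrangian $L(-v)$. Therefore, $x_{N+1-n}\ge-1/R$. For large $N$, there are at least $N/2$ gaps between $x_{N+1-n}$ and $x_n$, and their total length is at most $3/R$. At each time, one of them has density at least $R/6$.
\end{proof}

\section{Conclusion}

We extended the discrete displacement convexity of \cite{DDGR} to large potentials and to pairs of systems of different sizes. The first extension gives density bounds that are uniform in $N$ and of optimal order for each coupling. The second gives optimal convergence rates, including for solutions with vacuum.

The rates are proved only on the torus, for the quadratic Hamiltonian, and when $T^2\max V_{xx}<\pi^2$. For other Lagrangians with $\lambda>0$ and for larger potentials, Proposition \ref{pro:limit} gives convergence along subsequences, without a rate. Sharp error estimates in those cases, and on the real line, remain to be found.

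\end{document}
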